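# Lower Bounds for Refining Rounded Quadratic Programs using Exact Linear Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative refinement solves a quadratic program (QP) to high precision by combining a solver that sees only rounded matrices with exact residuals and exact solves of basis systems. It converges linearly as long as the solver meets a fixed tolerance. We study what can be guaranteed without this assumption. In our model, a randomized method knows the matrices up to an entrywise error $\epsilon$ and computes with these approximations for free. It reaches the true, real matrices only through one exact linear system per round, in which they occur a bounded number of times.

We give three results. First, for nonconvex QPs with exactly known constraints and a feasible set in the unit $\ell_1$ ball, reaching a KKT residual $\delta\ll\epsilon$ takes $\Theta((\epsilon/\delta)^2)$ rounds in the worst case. Second, if the constraint matrix is rounded, then already linear and strictly convex programs require $\Omega((\epsilon/\delta)^{1/2})$ rounds to reach a constraint violation $\delta$. Both lower bounds hold in dimension polynomial in $\epsilon/\delta$. Third, as the tool behind both, we show that exact linear solves uncover a path hidden in a large Gaussian matrix no faster than matrix-vector products do.

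## 1 Introduction

Iterative refinement obtains accurate solutions from an inaccurate solver. Gleixner, Steffy, and Wolter [11] developed it for linear programs (LPs), and Weber, Sager, and Gleixner [16] extended it to QPs. Their algorithm reaches residuals of size $\delta$ in $O(\log(1/\delta))$ iterations, provided that the floating-point solver meets a fixed tolerance on every refined problem [16, Assumption 5, Lemma 6]. They point out that this also covers nonconvex QPs [16, Remark 7]. Their implementation solves basis systems in rational arithmetic, and they suggest individual scaling factors for the variables as a further step.

The solver is given rounded matrices, so the assumption can fail. Work on exact LP solving therefore allows the solver to report failure [10] or raises its precision [6]. Graven and Nannicini [12] exhibit another obstacle: under certain conditions on the solver, the solutions of the refined LPs grow exponentially. These results leave open whether a better outer loop could retain linear convergence. Such a loop might use per-variable scaling, randomization, and exact linear solves.

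Oracle lower bounds are the usual way to exclude this. Randomized bounds for matrix-vector products are known for eigenvectors [15], linear systems [5], and matrix games [17]. They do not cover exact solves. One solve answers the problem in [5], and the direction explored by a solve depends on the part of the matrix that has not yet been seen. The lower bound for interior point methods in [1] concerns algorithms that follow a central path, on instances with very large coefficients. For nonconvex problems, Carmon, Duchi, Hinder, and Sidford [4] prove a bound of order $\delta^{-2}$, but their functions are not quadratic. For nonconvex QPs, computing an exact KKT point is CLS-complete [7], which gives conditional hardness without a rate.

In this paper we prove polynomial lower bounds against randomized methods with exact linear solves. To our knowledge, no such bound was known. For nonconvex QPs our bound is tight up to a constant factor: each digit beyond the rounding level multiplies the worst-case number of rounds by about one hundred. For LPs it shows that a method which uses the constraint matrix only through Newton or basis systems needs $n^{\Omega(1)}$ iterations at inverse polynomial accuracy, whether or not it follows a central path.

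Section 2 defines the model and illustrates it by an example. Section 3 gives the upper bound. Section 4 analyzes exact solves with a random matrix, and Section 5 constructs the hard programs. Section 6 discusses the scope of the results.

We write $\|M\|_{\max}$ for the largest absolute entry of $M$ and $\|M\|_F$ for the Frobenius norm. The symbols $e_p$ and $\mathbf 1$ denote the unit vectors and the all-ones vector. Constants $C_k$ depend only on $k$ and may change from line to line.

## 2 Rounded Quadratic Programs and Refinement Methods

We consider the problem

$$
\min_x\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{P}
$$

with real data and symmetric $Q$.

**Definition 1 (Approximate KKT point).** A feasible $x$ is a *$\delta$-KKT point* if there are $y$ and $z\ge 0$ with $z^Tx=0$ and $\|Qx+c-A^Ty-z\|_\infty\le\delta$.

At such a point, every feasible direction $d$ satisfies

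$$
\nabla f(x)^Td\ge-\delta\|d\|_1. \tag{1}
$$

**Definition 2 (Refinement method).** A *refinement method of order $k$* is given $b$, $c$, and matrices $\tilde Q,\tilde A$ whose entries differ from those of $Q,A$ by at most $\epsilon$. In each *round* it chooses a square system of any size,

$$
\Big(B+\sum_{i=1}^kL_iK_iM_i\Big)u=v,\qquad K_i\in\{Q,A,A^T\}, \tag{2}
$$

and receives the exact solution $u$ or the message that the system is singular. The matrices $B,L_i,M_i$, the vector $v$, the choice of the $K_i$, and the final output are arbitrary measurable functions of the input, the earlier answers, and a random seed.

Order three covers the usual operations. With auxiliary unknowns, one round returns the three products $Qx$, $Ax$, and $A^Ty$. One round also solves a basis system, a weighted least squares problem, or the Newton system of an interior point method, with any scaling and regularization.

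Computations with $\tilde Q$ and $\tilde A$ are free. This includes solving any QP built from them to global optimality. It also includes per-variable scaling, either applied to the rounded matrices or applied before rounding with powers of two (barring overflow and underflow). An iteration of the algorithm in [16] costs one round, and a rational basis solve with its verification costs two more. Reading all exact entries is not free.

**Example 3 (Hidden path).** Split the coordinates into a single known index $I_0=\{a_0\}$ and blocks $I_1,\dots,I_m$ of size $N$. Choose an unknown index $a_j\in I_j$ in each block, and let

$$
E=-\sum_{j=1}^m\big(e_{a_{j-1}}e_{a_j}^T+e_{a_j}e_{a_{j-1}}^T\big),\qquad Q=\mathbf 1\mathbf 1^T+\epsilon E,\qquad c=0 .
$$

Require the variables in each block to sum to one. For small $\epsilon$, every entry of $Q$ is rounded to one, and the solver sees an objective that is constant on the feasible set. If $x_{a_{j-1}}=1$, then $a_j$ has the strictly smallest gradient entry in its block. Hence the only KKT point is the indicator vector of the path.

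Residuals reveal this path one index at a time. A single solve reveals all of it, because $(I+E/4)^{-1}e_{a_0}$ is positive exactly on the path. We will show that a tiny dense perturbation of $E$ removes this advantage of solves.

## 3 Damped Refinement

Assume that $\tilde A=A$ and that the feasible set of (P) is nonempty and lies in the unit $\ell_1$ ball. A KKT point of the rounded problem is then an $\epsilon$-KKT point of (P). Algorithm 1 improves on it by a standard proximal iteration.

**Algorithm 1 (Damped refinement).**

1. Let $x$ be a global minimizer of (P) with $Q$ replaced by $\tilde Q$.
2. Compute $\hat c=Qx+c$ in one round.
3. Let $d$ minimize $\hat c^Td+\frac12d^T\tilde Qd+\epsilon\|d\|_1^2$ subject to $Ad=0$ and $d\ge-x$.
4. Set $x\gets x+d$. If $3\epsilon\|d\|_1\le\delta$, return $x$. Otherwise go to Line 2.

Line 3 becomes a QP after splitting $d$ into its positive and negative parts.

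**Lemma 4 (Upper bound).** *Under these assumptions, Algorithm 1 returns a $\delta$-KKT point within $18(\epsilon/\delta)^2+1$ rounds.*

*Proof.* Rounding changes the objective by at most $\epsilon/2$ on the feasible set. So the point from Line 1 is within $\epsilon$ of the optimal value.

The optimal value in Line 3 is nonpositive, and $|d^T(Q-\tilde Q)d|\le\epsilon\|d\|_1^2$. Hence $f(x+d)\le f(x)-\frac\epsilon2\|d\|_1^2$. Every iteration except the last therefore lowers $f$ by at least $\delta^2/(18\epsilon)$.

The optimality conditions in Line 3 give $y$ and $z\ge0$ with $z^T(x+d)=0$ and
$$\|\hat c+\tilde Qd-A^Ty-z\|_\infty\le2\epsilon\|d\|_1.$$
Replacing $\tilde Qd$ by $Q d$ adds at most $\epsilon\|d\|_1$. ∎

## 4 Exact Solves with a Gaussian Matrix

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices with the Frobenius inner product. Let $G\in\mathcal S$ have density proportional to $e^{-\|G\|_F^2/2}$.

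We fix a deterministic method that queries an unknown $H\in\mathcal S$ through systems

$$
\mathcal L(H)u=v,\qquad \mathcal L(H)=B+\sum_{i=1}^kL_iHM_i. \tag{3}
$$

We strengthen the oracle so that it returns $(u,HX)$, where $X=X(u)=[M_1u,\dots,M_ku]$.

Let $\omega$ be the transcript of $t$ rounds and $V$ the span of the columns of all its matrices $X$. Thus $\dim V\le kt$. Let $\Pi$ be the orthogonal projector onto $V^\perp$, and put
$$\mathcal Z_V=\{Z\in\mathcal S: ZV=0\}.$$
The orthogonal projection of $H$ onto $\mathcal Z_V$ is $\Pi H\Pi$. The remaining part $H_\omega=H-\Pi H\Pi$ is determined by $\omega$.

After product queries, the unseen part of a Gaussian matrix is still Gaussian. After solves, its density acquires a determinant factor, as in the Kac–Rice formula [2]. We will only need that this factor has low degree in directions of low rank. Note that $\det(\Lambda_0+\tau\Lambda_1)$ has degree at most $\operatorname{rank}\Lambda_1$ in $\tau$.

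**Lemma 5 (Conditional density).** *There are a measure $\nu$ on transcripts of $t$ rounds and polynomials $D_\omega$ on $\mathcal S$ such that, for all measurable $\Phi\ge0$,*

$$
\int_{\mathcal S}\Phi(\omega(H),H)\,dH=\int\!\!\int_{\mathcal Z_V}\Phi(\omega,H_\omega+Z)\,|D_\omega(H_\omega+Z)|\,dZ\,\nu(d\omega).
$$

*For all $H,P\in\mathcal S$, the degree of $\tau\mapsto D_\omega(H+\tau P)$ is at most $kt\operatorname{rank}P$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Fix $\omega$ and with it the next query. We decompose Lebesgue measure on $\mathcal A=H_\omega+\mathcal Z_V$. If $\det\mathcal L$ vanishes identically on $\mathcal A$, the answer is constant and nothing changes.

Otherwise, let $\mathcal A^\circ\subseteq\mathcal A$ be the set where $\mathcal L$ is nonsingular and $V'=V+\operatorname{range}X$ has maximal dimension. This set is open and has full measure. The answer $\psi(H)=(u,HX)$ is a rational map on it.

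Adding an element of $\mathcal Z_{V'}$ to $H$ does not change $\mathcal L(H)u$ or $HX$. So the level set of $\psi$ through $H$ is $H+\mathcal Z_{V'}$, except for the null subset on which $\mathcal L$ is singular.

The differential of $\psi$ sends $\dot H$ to

$$
(\dot u,\dot Y)=\big(\dot u,\ \dot HX+HX(\dot u)\big). \tag{4}
$$

Its kernel is exactly $\mathcal Z_{V'}$. Hence $\psi$ has constant rank $r=\dim\mathcal N$, where $\mathcal N$ is the orthogonal complement of $\mathcal Z_{V'}$ in $\mathcal Z_V$. The image of $\psi$ is a semialgebraic set of dimension $r$. Outside a subset of lower dimension it is locally a smooth manifold [3].

Fix an answer in this smooth part, and let $\mathcal T$ be the tangent space there. For every $H$ in the level set, (4) is a bijection from $\mathcal N$ to $\mathcal T$. Let $\mathcal R$ be the pseudoinverse of the injective map $\mathcal N\ni\dot H\mapsto\dot HX$. The inverse of the bijection is

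$$
\Lambda(H):(\dot u,\dot Y)\mapsto\mathcal R\big(\dot Y-HX(\dot u)\big).
$$

Here $\mathcal N$, $\mathcal T$, and $\mathcal R$ depend only on the answer, so $\Lambda$ is affine in $H$. Adding $P$ to $H$ changes $\Lambda$ by a map of rank at most $k\operatorname{rank}P$, because each of the $k$ columns of $PX(\dot u)$ lies in the range of $P$.

The coarea formula [8, Theorem 3.2.22] now decomposes Lebesgue measure on $\mathcal A$ into $r$-dimensional Hausdorff measure on the answers and the measures $|\det\Lambda(H)|\,dZ$ on the level sets. The determinant is taken in orthonormal bases. Multiplying $D_\omega$ by $\det\Lambda$ completes the induction. All objects depend semialgebraically, hence measurably, on $\mathcal A$ and the query. ∎

We next compare the transcripts for two different means. This uses a weighted Markov inequality of the type studied by Freud [9]. If $\varphi(\tau)=r(\tau)e^{-\gamma^2(\tau-\tau_0)^2/2}$ with a polynomial $r$ of degree at most $d$, then

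$$
\|\varphi'\|_\infty\le(2d+3)\gamma^2\|\varphi\|_1. \tag{5}
$$

To see this, take $\gamma=1$ and $\tau_0=0$. Expansion in Hermite functions gives $\|\varphi'\|_2^2\le(2d+1)\|\varphi\|_2^2$. Together with $\|\varphi\|_\infty^2\le\|\varphi\|_2\|\varphi'\|_2$ and $\|\varphi\|_2^2\le\|\varphi\|_\infty\|\varphi\|_1$, this yields
$$\|\varphi\|_\infty\le(2d+1)^{1/4}\|\varphi\|_2,\qquad \|\varphi\|_2\le(2d+1)^{1/4}\|\varphi\|_1.$$
Apply the first of these to $\varphi'$, which has the same form with degree $d+1$, and combine the estimates.

**Lemma 6 (Unexplored perturbations).** *Let $S,P\in\mathcal S$ and $0<\alpha\le1$. The total variation distance between the laws of $(\omega,\Pi G\Pi)$ after $t$ rounds under $H=G+S$ and under $H=G+S+P$ is at most*

$$
\Pr_{H=G+S}\big[\|P-\Pi P\Pi\|_F>\alpha\big]+6(2kt\operatorname{rank}P+3)\,\alpha .
$$

*Proof.* Write $G'=\Pi G\Pi$, $S_\omega=S-\Pi S\Pi$, and $P_\omega=P-\Pi P\Pi$. By Lemma 5, the density of $(\omega,G')$ under $H=G+S+\tau P$ is

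$$
p_\tau=\text{const}\cdot e^{-\|G'\|_F^2/2}\;e^{-\|H_\omega-S_\omega-\tau P_\omega\|_F^2/2}\;\big|D_\omega\big(H_\omega+G'+\Pi(S+\tau P)\Pi\big)\big|. \tag{6}
$$

Fix $(\omega,G')$ with $\|P_\omega\|_F\le\alpha$. Then $p_\tau e^{-\alpha^2(\tau-1/2)^2/2}$ equals $|\varphi(\tau)|$ for a function $\varphi$ as in (5), with $d=kt\operatorname{rank}P$ and $\gamma^2\le2\alpha^2$. Thus

$$
e^{-\alpha^2/8}\,|p_1-p_0|\le2(2d+3)\alpha^2\int_{\mathbb R}p_\tau\,e^{-\alpha^2(\tau-1/2)^2/2}\,d\tau .
$$

Now integrate over all such $(\omega,G')$. Each $p_\tau$ is a probability density, however large $\tau$ is. So the integral of $|p_1-p_0|$ over this set is at most
$$2\sqrt{2\pi}\,e^{1/8}(2d+3)\alpha\le6(2d+3)\alpha.$$
On the complement we use $(p_0-p_1)_+\le p_0$. ∎

We must also show that a single solve cannot run ahead along the path. For this we adapt a rotation argument of Kane [13] to densities with a polynomial factor.

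**Lemma 7 (Relative size of derivatives).** *Let the random vector $g$ have density proportional to $|D(g)|e^{-\|g\|_2^2/2}$, where $D$ is a polynomial of degree at most $\ell$. Let $q$ be a vector-valued polynomial of degree at most $d$. There is an absolute constant $C$ such that, for all $\kappa>0$,*

$$
\Pr\big[\|\nabla q(g)\|_F>\kappa\|q(g)\|_2\big]\le Cd^2(\ell+1)/\kappa .
$$

*Proof.* First let $q$ be scalar, and let $g'$ be an independent standard Gaussian vector. We bound the probability that $|\nabla q(g)^Tg'|>\kappa|q(g)|$.

For independent standard Gaussian vectors $h,h'$, put $h_\theta=h\cos\theta+h'\sin\theta$ and $r(\theta)=q(h_\theta)$. By rotation invariance, the probability equals

$$
\frac{\mathbb E\big[\,|D(h_\theta)|\cdot 1\{|r'(\theta)|>\kappa|r(\theta)|\}\big]}{\mathbb E|D(h_\theta)|},
$$

where $\theta$ is uniform on the circle. Fix $h$ and $h'$. Then $D(h_\theta)$ is a trigonometric polynomial of degree at most $\ell$. Its maximum modulus is therefore at most $2\ell+1$ times its mean modulus.

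If $r\not\equiv0$, factorization gives
$$|r'/r|\le d+\sum_j|e^{i\theta}-\zeta_j|^{-1}$$
with at most $2d$ complex numbers $\zeta_j$. For $\kappa\ge2d$, the indicator thus vanishes unless $e^{i\theta}$ is within $4d/\kappa$ of some $\zeta_j$. Such $\theta$ have measure $O(d^2/\kappa)$. This gives the bound $O(d^2(\ell+1)/\kappa)$, which is trivial for $\kappa<2d$.

For vector-valued $q$, take a further independent standard Gaussian vector $y$. Given $g$, the bilinear form $y^T\nabla q(g)g'$ has second moment $\|\nabla q(g)\|_F^2$ and fourth moment at most $9\|\nabla q(g)\|_F^4$. By the Paley–Zygmund inequality, its modulus is at least $\frac12\|\nabla q(g)\|_F$ with probability at least $1/16$. Also, $|y^Tq(g)|>6\|q(g)\|_2$ has probability at most $1/36$.

Hence, given the event in the lemma, the scalar event for $y^Tq$ and $\kappa/12$ has probability at least $1/16-1/36$. The claim follows. ∎

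We now combine the lemmas. Take blocks as in Example 3, so that $n=mN+1$. Let the $a_j\in I_j$ be uniform and independent of each other and of $G$. For fixed weights with $|\beta_j|\le\beta$, define

$$
P_j=\beta_j\big(e_{a_{j-1}}e_{a_j}^T+e_{a_j}e_{a_{j-1}}^T\big),\qquad S_s=P_1+\dots+P_s .
$$

The strategy of exposing a random chain one link per round goes back to Nemirovski [14] and is also used in [4].

**Theorem 8 (One link per round).** *Let $m\ge2$, $\beta\ge1$, and $N\ge(m\beta)^{C_k}$. Suppose that a randomized method makes fewer than $m$ queries (3) to $H=G+S_m$ and then lists at most $N/100$ indices. The list contains $a_m$ with probability at most $1/10$.*

*Proof.* Fix the random seed. We call the experiment with $H=G+S_s$ *world $s$*. In world $s$, the indices $a_{s+1},\dots,a_m$ are independent of $H$.

Let $\operatorname{ov}(V,p)$ be the length of the projection of $e_p$ onto $V$. Then $\sum_p\operatorname{ov}(V,p)^2\le km$. For a small $\rho$ to be chosen below, let $\pi_s$ be the probability in world $s$ that $\operatorname{ov}(V,a_s)>\rho$ after $s$ rounds. Clearly $\pi_0=0$.

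*Step 1: later links cannot be seen.* Let $s<s'\le m$ and $P=S_{s'}-S_s$. This matrix has rank at most $2m$. If $\operatorname{ov}(V,a_j)\le\rho$ for all $j\ge s$, then

$$
\|P-\Pi P\Pi\|_F\le2\|P(I-\Pi)\|_F\le4m\beta\rho .
$$

In world $s$ after $s$ rounds, this condition fails with probability at most $\pi_s+km/(\rho^2N)$, by Markov's inequality. Apply Lemma 6 for each path $a$ and average. After $s$ rounds, the laws of $(a,\omega,G')$ in worlds $s$ and $s'$ have distance at most $\pi_s+\eta$, where

$$
\eta=\frac{km}{\rho^2N}+168\,km^3\beta\rho .
$$

*Step 2: the next query barely reacts to the next link.* As functions of $(a,\omega,G')$ after $s$ rounds, define

$$
H^0=H_\omega+G'+\Pi S_s\Pi,\qquad H^1=H^0+\Pi P_{s+1}\Pi .
$$

These are the true matrices in worlds $s$ and $s+1$, respectively. For $H\in H_\omega+\mathcal Z_V$, let $V'(H)$ be the explored subspace after the next query. Write $p=a_{s+1}$. By Step 1,

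$$
\pi_{s+1}\le\pi_s+\eta+\Pr_{\text{world }s}\big[\operatorname{ov}(V'(H^1),p)>\rho\big]. \tag{7}
$$

We bound the last term. In world $s$, the index $p$ is independent of $V'(H^0)$. So $\operatorname{ov}(V'(H^0),p)\le\rho/2$, except with probability $4km/(\rho^2N)$. If the query is singular on all of $H_\omega+\mathcal Z_V$, then $V'(H^1)=V'(H^0)$ and we are done.

Otherwise we describe $V'$ by its Plücker coordinates. Take a basis $v_1,\dots,v_r$ of $V$ and set

$$
q(H)=(\det\mathcal L(H))^{k+1-|J|}\;v_1\wedge\dots\wedge v_r\wedge\bigwedge_{i\in J}M_i\operatorname{adj}(\mathcal L(H))\,v .
$$

Here $J\subseteq\{1,\dots,k\}$ is a maximal set for which $q$ does not vanish identically on $H_\omega+\mathcal Z_V$. Then $q(H^0)\neq0$ almost surely.

Wherever $q\ne0$, the query is nonsingular and the wedge factors span $V'$. In that case $\operatorname{ov}(V',p)$ is the norm of the contraction of $q/\|q\|_2$ with $e_p$. Contraction with a unit vector has operator norm at most one, and normalizing at most doubles a relative error. It therefore suffices to show that

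$$
\|q(H^1)-q(H^0)\|_2\le\tfrac\rho4\,\|q(H^0)\|_2 . \tag{8}
$$

Consider the linear map $\iota(h)=\Pi(e_{a_s}h^T+he_{a_s}^T)\Pi$, which has norm at most two, and let $\mathcal U\subseteq\mathcal Z_V$ be its range. We have $H^1-H^0=\beta_{s+1}\iota(e_p)$. All matrices in $\mathcal U$ have rank at most two. On every translate of $\mathcal U$, the polynomial $D_\omega$ thus has degree at most $2km$. By Cramer's rule, $q$ has degree at most $d=2k(k+1)$ there.

Condition on $a_1,\dots,a_s$, on $\omega$, and on the component of $G'$ orthogonal to $\mathcal U$. By (6), the component in $\mathcal U$ has a density of the form required in Lemma 7. Apply that lemma to $q,\nabla q,\dots,\nabla^{d-1}q$, with derivatives taken along $\mathcal U$, for some $\kappa\ge1$. Except with probability $C_km/\kappa$, we get

$$
\|\nabla^jq(H^0)\|_F\le\kappa^j\|q(H^0)\|_2\qquad(1\le j\le d).
$$

Moreover,
$$\sum_{p}\big\|\nabla^jq\,[\iota(e_p),\dots,\iota(e_p)]\big\|_2^2\le4^j\|\nabla^jq\|_F^2.$$
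Averaging Taylor's formula over the independent index $p$ gives

$$
\mathbb E_p\|q(H^1)-q(H^0)\|_2\le\frac{2(2\beta\kappa)^d}{\sqrt N}\,\|q(H^0)\|_2 .
$$

Markov's inequality now bounds the probability that (8) fails. The last term of (7) is thus at most

$$
\eta'=\frac{4km}{\rho^2N}+\frac{C_km}{\kappa}+\frac{8(2\beta\kappa)^d}{\rho\sqrt N}.
$$

*Step 3: choice of parameters.* Take $\rho=(10^5km^4\beta)^{-1}$, and take $\kappa$ to be a sufficiently large multiple of $m^2$, depending on $k$. For $N\ge(m\beta)^{C_k}$, each of the five terms in $\eta+\eta'$ is at most $1/(100m)$.

By (7) and Step 1, the laws of $(a,\omega)$ after $t<m$ rounds in worlds $t$ and $m$ have distance at most $m(\eta+\eta')\le1/20$. In world $t$, the list contains $a_m$ with probability at most $1/100$. ∎

## 5 Lower Bounds for Refinement

We apply Theorem 8 with $\beta=m^3$ and $N=\lceil(m\beta)^{C_k}\rceil$, and put $E=H/\beta$. Since $n$ is polynomial in $m$, a Gaussian union bound shows that for large $m$ the event

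$$
\|G/\beta\|_{\max}\le\frac1{100m^2} \tag{9}
$$

has probability at least $9/10$. Conditioned on (9), a list as in Theorem 8 contains $a_m$ with probability at most $1/9$.

In both constructions below, the input of the method does not depend on $H$. The matrices $Q$ and $A$ have the form "known matrix plus $LHM$" with known $L$ and $M$. So each round (2) is a query (3).

### 5.1 Nonconvex programs

Scaling Example 3 into the unit $\ell_1$ ball gives only order $\epsilon/\delta$ links, because each link occupies mass of order $\delta/\epsilon$. To obtain the square, we reuse the mass. A clock moves a window along the path. The clock is pushed forward when the mass in the window sits on the path, and backward when it does not.

Let $F$ be a large absolute constant and $w\ge F$ a large integer. In this subsection, the constants in $O(\cdot)$ do not depend on $F$ or $w$. Put

$$
T=\lfloor w^2/(2F)\rfloor,\qquad m=T+4w,\qquad R_i=(w^2+2Fi)^{1/2}\quad(0\le i\le T).
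$$

For integers $h\ge0$, let $\chi_h(i)=\cos\big(\frac\pi2(i/w-h)\big)$ if $|i/w-h|<1$, and $\chi_h(i)=0$ otherwise. For each $i$, at most two of these numbers are nonzero, and their squares sum to one.

The *profile* $\sigma^i\in\mathbb R^{\{0,\dots,m\}}$ is obtained from the indicator vector of the window $\{i,\dots,i+4w\}$ by adding $R_i\chi_h(i)$ at the two positions $(h+2)w$ and $(h+2)w+1$, for every $h$. The positions that receive additional mass lie between $i+w$ and $i+3w$.

Let $U(\sigma)=\sum_{j=1}^m\sigma_{j-1}\sigma_j$. Then
$$U(\sigma^i)=4w+4R_i\sum_h\chi_h(i)+R_i^2.$$
Since $R_i\le\sqrt2\,w$ and $R_{i+1}-R_i\le1$, we obtain

$$
\|\sigma^i\|_1\le8w+1,\qquad\|\sigma^{i+1}-\sigma^i\|_1\le14,\qquad U(\sigma^{i+1})-U(\sigma^i)=2F+O(1). \tag{10}
$$

Take $\beta_j=-\beta$ for all $j$, and consider

$$
\begin{aligned}
\min_{x\ge0,\ \lambda\ge0}\quad&\tfrac12x^TEx+F\sum_{i=0}^Ti\lambda_i+\frac{w^2}2\sum_{i,l=0}^T\big(|i-l|-1\big)_+\lambda_i\lambda_l\\
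\text{s.t.}\quad&\sum_{i=0}^T\lambda_i=1,\qquad\sum_{p\in I_j}x_p=\sum_{i=0}^T\lambda_i\sigma^i_j\quad(0\le j\le m).
\end{aligned}\tag{11}
$$

**Lemma 9 (KKT points of the construction).** *Assume (9). If $F$ and $w$ are large enough, then every $\frac1{10}$-KKT point of (11) has $x_{a_m}=1$.*

*Proof.* Write $\bar\sigma=\sum_i\lambda_i\sigma^i$ and $\xi_j=x_{a_j}$, with $\xi_{-1}=\xi_{m+1}=0$. Up to an error of $1/10$, the gradient entry $(Ex)_p$ equals $-(\xi_{j-1}+\xi_{j+1})$ for $p=a_j$, and it equals zero off the path.

If $\xi_j<\bar\sigma_j$, we can move mass within $I_j$ onto $a_j$. By (1), this gives

$$
\xi_j<\bar\sigma_j\quad\Longrightarrow\quad\xi_{j-1}+\xi_{j+1}\le\tfrac25. \tag{12}
$$

Let $i$ and $i'$ be the smallest and largest elements of the support of $\lambda$. If $i<T$, the *forward direction* moves clock mass from $i$ to $i+1$. If $i'>0$, the *backward direction* moves clock mass from $i'$ to $i'-1$.

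In both directions we adjust each block sum at the coordinate $a_j$. The exception is a block whose sum decreases while $\xi_j=0$. Such a block has a positive coordinate, which we use instead. Both directions are feasible and have $\ell_1$ norm at most 16. By (1), the derivative of the objective along either of them is at least $-2$.

The last term of the objective has derivative $-w^2\sum_{l\ge i+2}\lambda_l$ in the forward direction and $-w^2\sum_{l\le i'-2}\lambda_l$ in the backward direction. Both are nonpositive. If $i'\ge i+3$, one of them is at most $-w^2/2$, while the other terms contribute only $O(w)$. This is impossible for large $w$, so $i'\le i+2$.

Consider the core $J=\{i',\dots,i+4w\}$. On $J$ we have $\bar\sigma_j\ge1$. The total mass outside $J$ is at most two. The blocks outside $J$ and their neighbors have mass at most one. There are two cases.

Suppose that $\xi_j\le2/5$ throughout $J$. Then $i'>0$, since otherwise $0\in J$ and $\xi_0=\bar\sigma_0=1$. Also $\|\xi\|_\infty\le1$, so $\|Ex\|_\infty=O(1)$. The backward derivative is at most $-F+O(1)$, which is impossible for large $F$.

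Hence $\xi_j>2/5$ for some $j\in J$. Repeated use of (12) gives $\xi_j=\bar\sigma_j$ on all of $J$. Suppose that $i<T$. Then $\xi$ is within $O(1)$ of $(\sigma^i+\sigma^{i+1})/2$ in the $\ell_1$ norm. Exceptional blocks lie outside $J$ and contribute $O(1)$. Since $U$ is quadratic, (10) shows that the forward derivative of $\frac12x^TEx$ is

$$
-\nabla U(\xi)^T(\sigma^{i+1}-\sigma^i)+O(1)=-\big(U(\sigma^{i+1})-U(\sigma^i)\big)+O(1)=-2F+O(1).
$$

The total forward derivative is at most $-F+O(1)$, which is again impossible. Therefore $i=T$, the index $m$ lies in $J$, and $\xi_m=1$. ∎

**Theorem 10 (Nonconvex QPs).** *There is an absolute constant $c_0>0$ with the following property. Let $0<\epsilon\le1$ and $\epsilon/\delta\ge C_k$, and let a refinement method of order $k$ use at most $c_0(\epsilon/\delta)^2$ rounds. Then there is a problem (P) on which it returns a $\delta$-KKT point with probability at most $1/9$. This problem has at most $(\epsilon/\delta)^{C_k}$ variables, an exactly known constraint matrix, and a nonempty feasible set in the unit $\ell_1$ ball.*

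*Proof.* Take $w=\lfloor\epsilon/(200\delta)\rfloor$. By (10), the feasible set of (11) has $\ell_1$ radius at most $10w$. Divide all variables by $10w$, and multiply the objective by $\frac\epsilon2(10w)^{-2}$.

The unknown part of the Hessian becomes $\frac\epsilon2E$. Under (9), its entries are at most $\epsilon$ in modulus. We obtain $\tilde Q$ by omitting this part. Gradients are multiplied by $\epsilon/(20w)\ge10\delta$, so a $\delta$-KKT point corresponds to a $\frac1{10}$-KKT point of (11).

For a feasible output, list the indices $p$ with $x_p\ge1$ in the scale of (11). There are at most $10w\le N/100$ of them. By Lemma 9, the list contains $a_m$ whenever the method succeeds. Since $m\ge w^2/(2F)$, Theorem 8 bounds the success probability by $1/9$ on average over the instances satisfying (9). The same bound thus holds for one of them. ∎

Lemma 4 shows that Theorem 10 is tight up to a constant factor.

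**Remark 11 (Floating-point rounding).** The errors in this family can arise from ordinary rounding. Add the term
$$\tfrac12(\mathbf 1^Tx)^2-\tfrac12\Big(\sum_i\lambda_i\|\sigma^i\|_1\Big)^2$$
to the scaled objective. It vanishes wherever the equality constraints hold, so the $\delta$-KKT points do not change. Every uncertain entry of $Q$ now lies within $\epsilon$ of one. It is rounded to one if $\epsilon$ is below half the unit roundoff. The remaining data, whose magnitude is polynomial in $\epsilon/\delta$, are given to the method exactly.

### 5.2 Convex programs

If the constraint matrix is rounded, approximate feasibility alone is hard. We state this for inequalities, which take the form (P) after adding slack variables.

**Theorem 12 (Linear and strictly convex QPs).** *Let $0<\epsilon\le1$ and $\epsilon/\delta\ge C_k$, and let a refinement method of order $k$ use at most $\frac15(\epsilon/\delta)^{1/2}$ rounds. Then there is a feasible system*

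$$
Ax\ge b,\qquad\mathbf 1^Tx=1,\qquad x\ge0,
$$

*with $\|A\|_{\max}\le2$ and at most $(\epsilon/\delta)^{C_k}$ rows and columns, on which the method finds a point of the simplex with $Ax\ge b-\delta\mathbf 1$ with probability at most $1/9$. This holds for any fixed objective, in particular for $0$ and for $\frac12\|x\|_2^2$.*

*Proof.* Let $m$ be the largest even integer with $20m(m+1)\le\epsilon/\delta$. It exceeds the number of rounds. Put $h=1/(m+1)$ and $\theta=\epsilon h/(20m)\ge\delta$. Take $\beta_j=(-1)^j\beta$ and the inequalities

$$
x_{a_0}\ge h,\qquad\mathbf 1^Tx+\tfrac\epsilon2(Ex)_p\ge1-\theta\quad(p\ne a_0).
$$

The matrix $\tilde A$ omits $E$. Under (9), the Gaussian part changes each left-hand side by at most $\theta/2$ on the simplex. The point $h\sum_{j=0}^me_{a_j}$ is feasible, because the path contributes zero to every row with $p\ne a_0,a_m$ and a positive amount to row $a_m$.

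Now let $x$ be a point of the simplex with violation at most $\delta$. For odd $j$, row $a_j$ gives

$$
x_{a_{j+1}}-x_{a_{j-1}}\ge-\frac2\epsilon\Big(\theta+\delta+\frac\theta2\Big)\ge-\frac h{4m}.
$$

Summing yields $x_{a_m}\ge h-\delta-h/8\ge h/2$. At most $2(m+1)$ coordinates are that large. Theorem 8 now applies as in the previous proof. ∎

### 5.3 The stopping criterion of scaled refinement

The guarantee in [16] permits small violations of all KKT conditions. With $z=Qx+c-A^Ty$ and a common tolerance $\delta'$, it reads

$$
\|Ax-b\|_\infty\le\delta',\qquad x\ge-\delta'\mathbf 1,\qquad z\ge-\delta'\mathbf 1,\qquad|z^Tx|\le\delta'. \tag{13}
$$

**Corollary 13 (No linear convergence).** *Fix $k$ and $0<\epsilon\le1$. For either family above, with sufficiently large dimension $n$, a refinement method of order $k$ needs $n^{1/C_k}$ rounds in the worst case to satisfy (13) for $\delta'=(\epsilon/n)^{C_k}$ with probability at least $1/2$.*

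*Proof.* In the convex family, clipping negative entries of $x$ and normalizing changes each row by $O(n\delta')$. This produces a point as in Theorem 12.

For the nonconvex family, let poly denote quantities bounded by a fixed power of $n$. The data are bounded by poly. The columns belonging to $\lambda_0$ and to one coordinate per block form a triangular submatrix, so $A$ has a right inverse of norm poly. Uniform $\lambda$ and uniform mass within each block give a feasible point $x^\circ\ge\mathbf 1/\text{poly}$.

Let $x$ now denote the vector of all variables, and assume (13). Then $\|x\|_1\le\text{poly}$ and $\|y\|_1\le\text{poly}\cdot(1+\|z\|_1)$. The identity

$$
z^Tx^\circ=z^Tx+\nabla f(x)^T(x^\circ-x)+y^T(Ax-b)
$$

therefore gives $\|z\|_1,\|y\|_1\le\text{poly}$.

Correcting $x$ with the right inverse and mixing with $x^\circ$ produces a feasible $\hat x$ within $\text{poly}\cdot\delta'$ of $x$. The same identity, with any feasible $x'$ in place of $x^\circ$, shows that
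$$\nabla f(\hat x)^T(x'-\hat x)\ge-\text{poly}\cdot\delta'.$$

Use one more round to compute $\nabla f(\hat x)$. Put $\delta=\epsilon/(200w)$, and let $\bar x$ minimize
$$\nabla f(\hat x)^T(x'-\hat x)+\tfrac\delta2\|x'-\hat x\|_1$$
over the feasible set. Then $\|\bar x-\hat x\|_1\le\text{poly}\cdot\delta'/\delta$. The optimality conditions show that $\bar x$ has KKT residual at most $\delta/2+\text{poly}\cdot\delta'/\delta\le\delta$. Theorem 10 applies. ∎

Under its solver assumption, the algorithm of [16] would reach this tolerance in $O(\log(n/\epsilon))$ rounds. Hence no solver that works with the rounded matrices satisfies that assumption on these families with constants independent of $n$, regardless of its running time.

## 6 Conclusion

We have shown that linear convergence of refinement depends essentially on the assumption about the solver. Within Definition 2, no combination of scaling, randomization, global optimization of rounded problems, and exact basis solves restores it in the worst case. For nonconvex QPs with exactly known constraints in the unit $\ell_1$ ball, the optimal number of rounds is of order $(\epsilon/\delta)^2$. Damped refinement attains this with residuals alone, provided that its rounded subproblems are solved exactly.

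The results have three limits. They bound information rather than running time, so they do not apply to an algorithm that inspects the exact entries or raises the solver's precision as in [6]. They use real data, since with entries of known bounded bit length a single exact product could encode the whole matrix. Finally, the hard instances need a dimension that is a high power of $\epsilon/\delta$. Some power is unavoidable, because $n$ products reveal a matrix with $n$ columns.

It remains open how small this dimension can be made. We also do not know the optimal exponent in the convex case, where we do not claim that $1/2$ is tight.

## References

1. X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. *STOC*, 2022.
2. J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
3. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
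4. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.
5. M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
6. L. Eifler, J. Nicolas-Thouvenin, and A. Gleixner. Combining precision boosting with LP iterative refinement for exact linear optimization. arXiv:2311.08037, 2023.
7. J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.
8. H. Federer. *Geometric Measure Theory*. Springer, 1969.
9. G. Freud. On Markov–Bernstein-type inequalities and their applications. *Journal of Approximation Theory* 19, 1977.
10. A. Gleixner and D. E. Steffy. Linear programming using limited-precision oracles. *Mathematical Programming* 183, 2020.
11. A. Gleixner, D. E. Steffy, and K. Wolter. Iterative refinement for linear programming. *INFORMS Journal on Computing* 28, 2016.
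12. H. Graven and G. Nannicini. Solution size growth as an obstacle to iterative refinement for linear optimization. arXiv:2611.11419, 2026.
13. D. M. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity* 23, 2014.
14. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10, 1994.
15. M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
16. T. Weber, S. Sager, and A. Gleixner. Solving quadratic programs to high precision using scaled iterative refinement. *Mathematical Programming Computation* 11:421–455, 2019. Statement numbers refer to arXiv:1803.07178.
17. W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
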